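# A SHORT PROOF OF THE FUZZY MULTIPLIER RULE FOR SEMICONTINUOUS AND CONTINUOUS DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Borwein–Treiman–Zhu multiplier rule in reflexive Banach spaces. The rule concerns a lower semicontinuous cost, finitely many lower semicontinuous inequality and continuous equality constraints, and a closed constraint set. The proof applies the smooth variational principle to an exponential penalty function. It needs no fuzzy sum rule and no description of normals to level sets. It also works in spaces with a $\beta$-smooth norm, for $\beta$-subderivatives and weak-star neighborhoods.

## 1. Introduction

Borwein, Treiman and Zhu [2, Theorem 2.1] proved a fuzzy multiplier rule in reflexive Banach spaces for problems with a lower semicontinuous cost, lower semicontinuous inequality constraints and continuous equality constraints. No constraint qualification is required. Their proof first applies a fuzzy sum rule to the cost and the indicator functions of the constraint sets. It then approximates normals to those sets by multiples of subderivatives of the constraint functions. Most of the work lies in this second stage, which uses a locally uniformly rotund norm, two lemmas on the duality map, and separate theorems for sublevel sets and level sets.

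The rule was extended to Fréchet smooth spaces by Zhu [13] (see also [4, Section 3.3]) and to Asplund spaces by Ngai and Théra [10] (see also [9]). Nghia [11] obtained a version in which the cost has multiplier one. The proofs of these results also rest on previously developed sum rules, chain rules or extremal principles, and on approximation of normals by subderivatives. (We describe these later works from memory; our detailed comparison is with [2].) Related conditions in terms of the coderivative of a constraint mapping appear in [7].

The proof below dispenses with both stages. It rests on two observations.

First, if a constraint $f\le0$ is penalized by $e^{kf}$, then the penalty can be undone by taking a logarithm. A concave support function for the penalty thus gives a concave support function for $f$ *at the same point*.

Second, an equality $g=0$ may be penalized as the two inequalities $g\le0$ and $-g\le0$. This produces two terms where the theorem permits only one. But every point satisfies one of the two inequalities, and a single comparison of values shows that the corresponding term is negligible.

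The remaining ingredients are familiar. Proving a multiplier rule by minimizing a localized penalty function is the method of McShane [8]. Exponential penalties are standard in numerical optimization [12]. Giving each function its own variable, and tying these variables to a point of a finite dimensional subspace, is the usual way to prove the weak fuzzy sum rule; see [3], [4], [2, Section 3.3] and the discussion in [6]. What we offer as new is the proof obtained by combining these ingredients with the two observations. Apart from standard facts on smooth norms, the only result it quotes is the Borwein–Preiss variational principle.

Section 2 contains the complete proof in reflexive spaces, followed by the Hölder version. Section 3 treats spaces with a $\beta$-smooth norm.

## 2. Necessary Conditions in Reflexive Spaces

Let $X$ be a reflexive Banach space with closed unit ball $B_X$ and dual $X^*$. We give $X$ an equivalent Fréchet smooth norm [5]. Then $q:=\|\cdot\|^2$ is convex and Fréchet smooth (that is, $C^1$), and $\|\nabla q(x)\|=2\|x\|$.

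We use the subderivative of [2]. If $f:X\to\mathbb R\cup\{\infty\}$ is lower semicontinuous and finite at $x$, then $D_Ff(x)$ consists of the gradients $\nabla g(x)$ of those *concave* Fréchet smooth functions $g$ for which $f-g$ has a local minimum at $x$. For a closed set $C$ with indicator function $\delta_C$, the normal cone is $N_F(C,x):=D_F\delta_C(x)$.

The problem under study is

$$
\begin{aligned}
\mathcal P:\quad \text{minimize }\ & g_0(x)\\
\text{subject to }\ & g_i(x)\le0,\quad i=1,\dots,M,\\
& g_i(x)=0,\quad i=M+1,\dots,N,\\
& x\in C.
\end{aligned}
$$

A local solution is understood to have finite cost. By *signs* we mean numbers $\tau_0,\dots,\tau_N$ with $\tau_i=1$ for $i\le M$ and $\tau_i\in\{-1,1\}$ for $i>M$.

**Theorem 2.1.** *Let $X$ be a reflexive Banach space and $C\subset X$ a closed set. Let $g_0,\dots,g_M:X\to\mathbb R\cup\{\infty\}$ be lower semicontinuous and $g_{M+1},\dots,g_N:X\to\mathbb R$ continuous. Let $\bar x$ be a local solution of $\mathcal P$. Given $\varepsilon>0$ and a weak neighborhood $V$ of $0$ in $X^*$, there are signs $\tau_i$, numbers $\lambda_1,\dots,\lambda_N>0$ and points*

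$$
(x_i,g_i(x_i))\in(\bar x,g_i(\bar x))+\varepsilon B_{X\times\mathbb R}\quad(0\le i\le N),\qquad x_{N+1}\in C\cap(\bar x+\varepsilon B_X),
$$

*such that*

$$
0\in D_Fg_0(x_0)+\sum_{i=1}^N\lambda_iD_F(\tau_ig_i)(x_i)+N_F(C,x_{N+1})+V.\tag{1}
$$

*With the same points and signs, there are $\mu_0,\dots,\mu_N>0$ with $\sum_{i=0}^N\mu_i=1$ such that*

$$
0\in\sum_{i=0}^N\mu_iD_F(\tau_ig_i)(x_i)+N_F(C,x_{N+1})+V.\tag{2}
$$

*Remark 2.2.* (a) Inclusion (2) is the conclusion of [2, Theorem 2.1]. Inclusion (1) is the nondegenerate form considered in [11].

(b) The usual quadratic penalty does not lead directly to the theorem. Take $g_0(x)=x$ and $g_1(x)=-x^{1/3}$ on $\mathbb R$, as in [2, Example 2.8]. For every $k>0$ the function $g_0+k\max\{g_1,0\}^2$ has a local minimum at $0$, yet $D_Fg_1(0)=\emptyset$. Lemma 2.4 shows that this cannot happen with an exponential penalty.

We use the variational principle in the following form; see [1, Theorem 2.6] and [4, Theorem 2.5.3].

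**Theorem 2.3 (Borwein–Preiss).** *Let $Z$ be a Banach space, and let $\Phi:Z\to\mathbb R\cup\{\infty\}$ be lower semicontinuous, bounded below and not identically $\infty$. Let $\gamma>0$ and $r>1$. There are $z\in Z$, points $v_n\in z+B_Z$ and weights $w_n\ge0$ with $\sum_n w_n=1$ such that $\Phi(z)\le\inf\Phi+\gamma$ and $\Phi+p$ attains its minimum at $z$, where*

$$p:=\gamma\sum_{n=1}^\infty w_n\|\cdot-v_n\|^r.$$

If $r=2$ and the norm of $Z$ is Fréchet smooth, the differentiated series converges uniformly on bounded sets. Hence $p$ is convex and Fréchet smooth, and $\|\nabla p(z)\|\le2\gamma$.

**Lemma 2.4.** *Let $f:X\to\mathbb R\cup\{\infty\}$ be lower semicontinuous, let $h:X\to\mathbb R$ be convex and Fréchet smooth, and let $a,k>0$. If $ae^{kf}+h$ has a finite local minimum at $x$, then $-\nabla h(x)\in\lambda D_Ff(x)$, where $\lambda:=ake^{kf(x)}>0$.*

*Proof.* Put $c:=e^{kf(x)}$ and $\varphi:=c+(h(x)-h)/a$. Then $\varphi$ is concave and smooth, $\varphi(x)=c$, and $e^{kf}\ge\varphi$ near $x$. Let $\ell$ be the logarithm on $[c/2,\infty)$, continued to the left by its tangent line. The function $k^{-1}\ell\circ\varphi$ is concave and smooth on $X$. It lies below $f$ near $x$ and agrees with $f$ at $x$, and its gradient there is $-\nabla h(x)/\lambda$. $\square$

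*Proof of Theorem 2.1.* We may assume that $\bar x=0$ and that $g_i(0)=0$ for all $i$. Indeed, replacing $g_i$ by $g_i-g_i(\bar x)$ leaves the subderivatives unchanged, keeps $\bar x$ feasible, and can only shrink the feasible set.

Put $f_0:=g_0$, and let $f_1,\dots,f_m$ be the list

$$g_1,\dots,g_N,\quad -g_{M+1},\dots,-g_N,\quad\delta_C.$$

Every $f_j$ is lower semicontinuous and vanishes at $0$. The feasible set is $\{x:f_j(x)\le0,\ j=1,\dots,m\}$. Choose a closed ball $U$ about $0$ such that $f_0\ge-1$ on $U$ and $f_0\ge0$ at the feasible points of $U$. Choose a finite dimensional subspace $L\subset X$ and $\rho>0$ such that

$$\{\xi\in X^*:\|\xi|_L\|<\rho\}\subset V.\tag{3}$$

Give $Z:=L\times X^{m+1}$ the Euclidean product norm. For each positive integer $k$ define

$$
\Phi_k(u,y_0,\dots,y_m):=f_0(y_0)+\frac1{k^2}\sum_{j=1}^me^{kf_j(y_j)}+k\sum_{j=0}^mq(y_j-u)+q(u)
$$

when $u,y_0,\dots,y_m\in U$, and $\Phi_k:=\infty$ elsewhere in $Z$. This function is lower semicontinuous and bounded below. Theorem 2.3, with $r=2$ and $\gamma=k^{-2}$, gives a convex smooth function $p_k$ and a minimizer $z^k=(u^k,y_0^k,\dots,y_m^k)$ of $\Phi_k+p_k$ such that

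$$\Phi_k(z^k)\le\inf\Phi_k+k^{-2},\qquad\|\nabla p_k(z^k)\|\le2k^{-2}.\tag{4}$$

*Step 1: Convergence.* Since $\Phi_k(0)=mk^{-2}$, we have $\Phi_k(z^k)\le(m+1)k^{-2}\le1$ for large $k$. The first term of $\Phi_k(z^k)$ is at least $-1$ and the others are nonnegative, so each of the others is at most $2$. Thus

$$
\|y_j^k-u^k\|^2\le\frac2k\quad(j\ge0),\qquad f_j(y_j^k)\le\frac{\log(2k^2)}k\quad(j\ge1),\qquad f_0(y_0^k)+\|u^k\|^2\le\frac{m+1}{k^2}.\tag{5}
$$

As $U\cap L$ is compact, we may pass to a subsequence along which $u^k\to\bar u\in U$. Then $y_j^k\to\bar u$ for every $j$. By (5) and lower semicontinuity, $\bar u$ is feasible and $f_0(\bar u)+\|\bar u\|^2\le0$. Hence $\bar u=0$. Also $\limsup_k f_j(y_j^k)\le0=f_j(0)$ by (5), so lower semicontinuity gives

$$u^k\to0,\qquad y_j^k\to0,\qquad f_j(y_j^k)\to0\qquad(j=0,\dots,m).\tag{6}$$

From now on $k$ is so large that all these points are interior to $U$.

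*Step 2: First order conditions.* Put

$$\xi_j^k:=-k\nabla q(y_j^k-u^k)-\nabla_{y_j}p_k(z^k),\qquad j=0,\dots,m.$$

In $\Phi_k+p_k$, freeze every variable except $y_j$. Near $y_j^k$, what remains is $f_0$ (if $j=0$) or $k^{-2}e^{kf_j}$ (if $j\ge1$), plus a convex smooth function whose gradient at $y_j^k$ is $-\xi_j^k$. The definition of $D_F$ and Lemma 2.4 give

$$\xi_0^k\in D_Ff_0(y_0^k),\qquad\xi_j^k\in\lambda_j^kD_Ff_j(y_j^k)\ \text{ with }\lambda_j^k>0\quad(j\ge1).\tag{7}$$

Now freeze every variable except $u\in L$. The remaining function is smooth near $u^k$, so

$$\Big(\nabla q(u^k)-k\sum_{j=0}^m\nabla q(y_j^k-u^k)\Big)\Big|_L+\nabla_up_k(z^k)=0.$$

Together with (4) and (6), this yields

$$\Big\|\sum_{j=0}^m\xi_j^k\big|_L\Big\|\le2\|u^k\|+2(m+2)k^{-2}\to0.\tag{8}$$

*Step 3: Choice of signs.* Suppose that $j\ge1$ and $f_j(u^k)\le0$. Compare $z^k$ with the point obtained from it by replacing $y_j^k$ by $u^k$. The first inequality in (4) gives

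$$k^{-2}e^{kf_j(y_j^k)}+k\|y_j^k-u^k\|^2\le k^{-2}e^{kf_j(u^k)}+k^{-2}\le2k^{-2}.$$

Therefore

$$\|\xi_j^k\|\le2k\|y_j^k-u^k\|+2k^{-2}\le5k^{-1/2}.\tag{9}$$

For each $i>M$ choose $\tau_i$, depending on $k$, so that $-\tau_ig_i(u^k)\le0$. Delete from $\sum_j\xi_j^k$ the term belonging to $-\tau_ig_i$, for each such $i$, and call the remaining sum $\xi^k$. The deleted terms satisfy (9), so (8) gives $\|\xi^k|_L\|\to0$.

The sum $\xi^k$ has exactly one term for each of $\tau_0g_0,\dots,\tau_Ng_N,\delta_C$. Fix a large $k$, and relabel the corresponding points as $x_0,\dots,x_{N+1}$ and the multipliers of the constraint functions as $\lambda_1,\dots,\lambda_N$. By (6), the points and function values are within the prescribed tolerance. By (7), and because $N_F$ is a cone,

$$\xi^k\in D_Fg_0(x_0)+\sum_{i=1}^N\lambda_iD_F(\tau_ig_i)(x_i)+N_F(C,x_{N+1}).$$

Since $\|\xi^k|_L\|<\rho$, (3) shows that $-t\xi^k\in V$ for all $t\in(0,1]$. Taking $t=1$ gives (1). Taking $t=(1+\sum_{i=1}^N\lambda_i)^{-1}$ gives (2), with $\mu_0=t$ and $\mu_i=t\lambda_i$. $\square$

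The argument also proves the Hölder version [2, Theorem 2.14], which includes the proximal version in Hilbert space. For $s\in(0,1]$, write $\xi\in D_{H(s)}f(x)$ if $f(x)$ is finite and, for some $\sigma>0$ and all $y$ near $x$,

$$f(y)\ge f(x)+\langle\xi,y-x\rangle-\sigma\|y-x\|^{1+s}.$$

Put $N_{H(s)}(C,x):=D_{H(s)}\delta_C(x)$.

**Theorem 2.5.** *Suppose, in addition to the hypotheses of Theorem 2.1, that $X$ has an equivalent norm with modulus of smoothness of power type $1+s$. Then the conclusions hold with $D_{H(s)}$ and $N_{H(s)}$ in place of $D_F$ and $N_F$.*

*Proof.* Use this norm and take $q:=\|\cdot\|^{1+s}$. Then $\nabla q$ is $s$-Hölder (see [5, Section IV.5]) and $\|\nabla q(x)\|=(1+s)\|x\|^s$. Give $Z$ the $\ell_{1+s}$ product norm. Replace $k^{-2}$ by $\gamma:=k^{-2/s}$ in the definition of $\Phi_k$, and apply Theorem 2.3 with this $\gamma$ and $r=1+s$.

Step 1 goes through because $\gamma\to0$ and $k^{-1}\log(2/\gamma)\to0$. In Step 2, the bound (8) becomes $(1+s)\|u^k\|^s+2(m+2)\gamma$. The support functions produced in that step, including the logarithms from Lemma 2.4, have $s$-Hölder gradients near the points of contact. The mean value theorem therefore gives (7) with $D_{H(s)}$. In Step 3 we obtain $k\|y_j^k-u^k\|^{1+s}\le2\gamma$, so (9) becomes

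$$\|\xi_j^k\|\le(1+s)k(2\gamma/k)^{s/(1+s)}+2\gamma=O(k^{-1/(1+s)}).$$

The rest is unchanged. $\square$

## 3. Necessary Conditions in Smooth Spaces

Reflexivity served only to supply a smooth norm and to identify the weak and weak-star topologies of $X^*$. We record what the proof gives without it.

**3.1. Notation and Terminology.** Let $\beta$ be a bornology on a Banach space $X$, as in [2, Section 3.1]. Examples are the bounded, the compact and the finite sets. A continuous function is *$\beta$-smooth* if its difference quotients converge to a derivative in $X^*$ uniformly for directions in each member of $\beta$, and this derivative is continuous for the topology of uniform convergence on members of $\beta$. A norm is $\beta$-smooth if it has this property away from $0$.

For $f$ finite at $x$, the set $D_\beta f(x)$ consists of the derivatives at $x$ of locally Lipschitz functions $g$, $\beta$-smooth at $x$, such that $f-g$ has a local minimum at $x$. Put $N_\beta(C,x):=D_\beta\delta_C(x)$.

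**3.2. Necessary Conditions.**

**Theorem 3.1.** *Let $X$ be a Banach space with an equivalent $\beta$-smooth norm, and let $C$, the $g_i$ and $\bar x$ be as in Theorem 2.1. For every $\varepsilon>0$ and every weak-star neighborhood $V$ of $0$ in $X^*$, the conclusions of Theorem 2.1 hold with $D_\beta$ and $N_\beta$ in place of $D_F$ and $N_F$.*

*Proof.* A weak-star neighborhood satisfies (3) for suitable $L$ and $\rho$. The function $q=\|\cdot\|^2$ is convex and $\beta$-smooth, with $\|\nabla q(x)\|=2\|x\|$.

As a function of any one of its variables, $p_k$ is a constant plus a weighted series of translates of $q$. The differentiated series converges in norm, uniformly on bounded sets. So this function is convex and $\beta$-smooth, and its derivative at the corresponding coordinate of $z^k$ has norm at most $2k^{-2}$. Only these partial derivatives were used in Section 2.

A continuous concave function is locally Lipschitz, and composing a locally Lipschitz $\beta$-smooth function with the $C^1$ function $\ell$ preserves both properties. Hence Lemma 2.4 holds with $D_\beta$ when $h$ is convex and $\beta$-smooth. Steps 1–3 now apply as written. $\square$

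*Remark 3.2.* Theorem 3.1 is the extension to smooth spaces asked for in the introduction of [2]. In particular, it does not need the condition (CQ) of [2, Theorem 3.7]. The Fréchet smooth case is known [10, 13], and we claim no priority for the other bornologies. Asplund spaces without a Fréchet smooth norm, for which [10, 11] give the rule with Fréchet subderivatives, are outside the scope of this argument.
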